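# The number of evaluations needed to find all rooted cores of a monotone system

Claude

*Autonomous unpublished manuscript*

The greedy method of incomplete classification first finds, for each of $N$ objects, the least of the best-isolated subsets containing it, together with its isolation. This stage takes about $N^3/2$ evaluations of a monotone association function. When the function is accessible only through its values and only evaluations are counted, the deterministic worst-case complexity of the stage is shown to be $(1+o(1))N^3/6$. For functions with values 0 and 1 it is $(2\sqrt3-3+o(1))N^3/6$. A cubic lower bound is also proved for randomized algorithms.

## 1. Introduction

Monotone systems [1] describe a set of objects by one function, which relates an object to a subset. Zaks and Muchnik [2] used them to construct incomplete classifications, in which well-isolated classes are extracted and the other objects are left unassigned. Their method has two stages. The first (Step 1 of Algorithm 2 in [2]) takes each of the $N$ objects as a root and greedily finds the least of the best-isolated subsets containing it. We call this subset a rooted core. The second stage keeps the minimal sets among the rooted cores of greatest isolation.

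All $N^2(N-1)/2$ evaluations of the association function belong to the first stage. This stage also yields more than the final classification, since it attaches a class and a degree of isolation to every object, including the unassigned ones. The same $N$ greedy runs are used in [3], and the parallel method of [4] distributes them among processors. We know of no earlier improvement of the leading term and of no superquadratic lower bound.

This paper determines how far the first stage can be improved when the function is available only through its values. A deterministic algorithm can reduce the worst-case number of evaluations by an asymptotic factor of 3, and no more. For two-valued functions the best factor is $3+2\sqrt3\approx6.46$, provided that computation between evaluations is free. This constant comes from an extremal problem on directed graphs. Randomization cannot lower the cubic order. The lower bounds concern the whole family of rooted cores. They are not claimed for the smaller output of the second stage.

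## 2. Statement of the problem

Let $W=\{1,\dots,N\}$, $N\ge2$. A real function $\pi(x,H)$ is defined for nonempty $H\subset W$ and $x\notin H$, and
$$\pi(x,H)\ge\pi(x,H')\quad\text{for } H\subseteq H',\ x\notin H'. \tag{1}$$
The isolation of a nonempty proper subset is $F(H)=\min_{x\notin H}\pi(x,H)$. By (1), $F(H\cap H')\ge\min(F(H),F(H'))$ whenever $H$ and $H'$ intersect.

**Definition.** Let $v_t$ be the maximum of $F$ over the proper subsets containing $t$. The least such subset with $F(H)=v_t$ is the *rooted core* $H_t^*$.

In the notation of [2], this is the minimal core of $\langle W,\pi,F,t\rangle$. Put
$$d(t,z)=\max\{F(H):t\in H,\ z\notin H\},\qquad d(t,t)=-\infty .$$
For $u\le v_t$, the least set $H\ni t$ with $F(H)\ge u$ is $\{z:d(t,z)<u\}$. Thus the matrix $d$ gives $v_t=\max_z d(t,z)$, the cores $H_t^*$, and all the rooted chains of semilattice zeros considered in [2].

We shall use two inequalities:
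$$d(t,z)\le\max(d(t,x),d(x,z)), \tag{2}$$
$$d(t,y)\le\max\Big(\pi(y,A),\ \max_{x\in A}d(t,x)\Big),\qquad t\in A,\ y\notin A. \tag{3}$$
For (2), a set that separates $t$ from $z$ separates either $t$ from $x$ or $x$ from $z$. For (3), a set $H$ that separates $t$ from $y$ either omits some $x\in A$ or satisfies $F(H)\le\pi(y,H)\le\pi(y,A)$.

A system is *two-valued* if $\pi$ takes only the values 0 and 1. In this case call $H$ *closed* if $H=W$ or $F(H)=1$, and let $C(t)$ be the least closed set containing $t$. If $C(t)\ne W$, then $v_t=1$ and $H_t^*=C(t)$. Otherwise $v_t=0$ and $H_t^*=\{t\}$. Finding the pair $(H_t^*,v_t)$ is therefore equivalent to finding the closure $C(t)$.

An *evaluation* returns $\pi(x,H)$ for one adaptively chosen pair $(x,H)$. Let $Q(N)$ be the least worst-case number of evaluations with which a deterministic algorithm finds all the pairs $(H_t^*,v_t)$. Let $Q_2(N)$ be the same quantity for two-valued systems. Our problem is to find the asymptotics of $Q$ and $Q_2$. The answer involves the constant
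$$\gamma=\max_{0\le\theta<1}\frac{3\theta(1-\theta)^2}{1-\theta^3}=2\sqrt3-3, \tag{4}$$
where the maximum is attained at $\theta=(\sqrt3-1)/2$.

## 3. Construction of hard monotone systems

We begin with a problem that represents the work of a single root.

**Definition.** A *rule system* on a finite set $P$ is a relation $H\Rightarrow x$ between subsets $H\subset P$, possibly empty, and elements $x\in P\setminus H$. The relation must be preserved when $H$ is enlarged within $P\setminus\{x\}$. The system is *exhaustive* if every proper subset $H$ satisfies $H\Rightarrow x$ for some $x$.

Let $q(p)$ be the deterministic worst-case number of questions "does $H\Rightarrow x$ hold?" needed to decide whether a rule system on $p$ elements is exhaustive.

**Theorem 1.** $q(p)\ge p^2/2-O(p^{7/4})$.

All proofs are deferred to the Appendix.

Adding one element at a time takes at most $p(p+1)/2$ questions, so the leading term is exact. We next combine many rule systems in such a way that no evaluation gives information about two of them.

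For each $t<N$ take a rule system $g_t$ on $P_t=\{t+1,\dots,N\}$, and put $P_N=\varnothing$. For a set $H$ with least element $t$, define
$$\pi(x,H)=\begin{cases}2t,& x>t\text{ and }H\setminus\{t\}\Rightarrow x\text{ in }g_t,\\ 2t,& x<t\text{ and }H\supseteq P_t,\\ 2t+1&\text{otherwise.}\end{cases} \tag{5}$$

**Theorem 2.** The functions (5) satisfy (1). Any deterministic algorithm that finds the values $v_1,\dots,v_N$ for all of them makes at least $\binom N3-O(N^{11/4})$ evaluations in the worst case.

In (5) every root works at its own level. With only two values the roots have to be kept apart differently. Partition $W$ into nonempty layers $V_1,\dots,V_k$. Write $V_{<i}$ and $V_{>i}$ for the unions of the layers before and after $V_i$. For every $i$ and every $t\in V_{>i}$ take a rule system $g_{t,i}$ on $V_i$.

For $x\in V_i$ put $\pi(x,H)=0$ if $H\supseteq V_{<i}$ and
$$|H\cap V_{>i}|\ge2,\quad\text{or}\quad H\cap V_{>i}=\{t\}\ \text{ and }\ H\cap V_i\Rightarrow x\text{ in }g_{t,i}. \tag{6}$$
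In all other cases put $\pi(x,H)=1$. Condition (1) clearly holds.

**Theorem 3.** $Q_2(N)\ge\gamma\binom N3-O(N^{11/4})$. Moreover, any deterministic algorithm that only partitions the objects of a two-valued system into classes with equal closures makes at least $\frac2{27}N^3-O(N^{11/4})$ evaluations in the worst case.

**Theorem 4.** Let $n=\lfloor N/6\rfloor\ge1$. For every randomized algorithm making at most $n^3/2$ evaluations, there is a two-valued system on which it finds all rooted cores with probability at most $e^{-n^2/6}$.

The classes in Theorem 3 are the strong components of the directed hypergraph whose hyperarcs are the pairs $(H,x)$ with $\pi(x,H)=0$. For explicitly given hypergraphs, Allamigeon [5] finds the terminal components in almost linear time; the related problem for monotone systems is treated in [6]. He also gives evidence that finding all components is harder: a superlinear bound on the transitive reduction of reachability, and a reduction from the minimal set problem. Theorem 3 gives an unconditional cubic bound in the evaluation model. It does not bound the running time on explicit input.

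## 4. Finding the rooted cores

In a greedy run, the root $t$ selects an object $y$ after comparing it with every other candidate $x$. A triple $\{t,x,y\}$ is thus paid for three times, once by each of its members. We shall arrange for almost every triple to be paid for at most once. The roots advance in short batches, examine only some of the candidates, and check the rest once per batch.

**Definition.** A *greedy step over $S$* from a pair $(A,h)$ evaluates $\pi(x,A)$ for all $x\in S\setminus A$ and selects the minimizer $y$ of least index. It replaces $(A,h)$ by $(A\cup\{y\},\max(h,\pi(y,A)))$. The new value of $h$ is the *level* of the step.

Put $b=\lceil N^{1/9}\rceil$ and $K=2b^2$. Every root $t$ has a set $A_t$, a level $h_t$ and an integer rating $\varphi(t)$. Initially these are $\{t\}$, $-\infty$ and $0$. We also keep a directed graph $G$ on $W$, initially without arcs. Its subgraph of arcs of length at most $h$ is denoted by $G(h)$. A root is *active* if $A_t\ne W$ and it has not been retired.

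**Algorithm 1.**

*Step 1.* If no root is active, go to Step 6. Otherwise take an active root $t$ with the least level $h=h_t$. If its strong component in $G(h)$ contains some $t'<t$, retire $t$ in favour of $t'$ and repeat Step 1. If not, add to $A_t$ every new object $z$ reachable from $t$ in $G(h)$, recording $d(t,z)=h$. If now $A_t=W$, repeat Step 1.

*Step 2.* Put $b'=\min(b,N-|A_t|)$ and
$$S=\{x\notin A_t:\ |A_x\setminus A_t|\le K,\ \ t\notin A_x,\ \ \varphi(x)<\varphi(t)\}. \tag{7}$$
If $|S|<b'$, go to Step 4. Otherwise make $b'$ trial greedy steps over $S$, starting from a copy of $(A_t,h)$.

*Step 3.* If some trial step raised the level, let $A'$ be the set just before the last such step and let $\ell$ be the level of that step. Evaluate $\pi(x,A')$ for all $x\notin A_t\cup S$, and go to Step 4 if one of these values is less than $\ell$. In all other cases accept the trial and go to Step 5.

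*Step 4 (failure).* Discard the trial and make $b'$ greedy steps over $W$ from $(A_t,h)$. Let $y$ be the first selected object outside $S$. If $\varphi(y)\ge\varphi(t)$, increase $\varphi(t)$ by 1 and decrease $\varphi(y)$ by 1.

*Step 5.* For each selected object $y$, record the level of its step as $d(t,y)$, and add to $G$ an arc $t\to y$ of this length. Replace $(A_t,h_t)$ by the pair reached and go to Step 1.

*Step 6.* Take the retired roots in increasing order. If $t$ was retired in favour of $t'$, record $d(t,z)=\max(h_t,d(t',z))$ for all $z\notin A_t$.

**Theorem 5.** For every function satisfying (1), Algorithm 1 finds the whole matrix $d$ with at most $\binom N3+O(N^{26/9})$ evaluations.

**Corollary 1.** $Q(N)=(1+o(1))\binom N3$.

Algorithm 1 takes polynomial time and uses the values of $\pi$ only in comparisons. Its ratings follow the perceptron rule, and the bound on the number of their changes adapts Novikoff's argument [7].

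## 5. Two-valued monotone systems

A *fork* in a directed graph is a triple consisting of two nonadjacent vertices $x,y$ and a vertex $t$ with arcs $t\to x$ and $t\to y$. Falgas-Ravry and Vaughan [8] showed that the maximum asymptotic density of forks is $\gamma$, and Huang [9] gave a proof that extends to all out-stars. The layer sizes used for Theorem 3 are those of the extremal graph in [8].

To match Theorem 3 we charge almost every evaluation to a different fork. The obstacle is that a root may repeatedly test objects that never enter its closure. Such tests do not give forks of the relation $x\in C(t)$. We therefore use a graph that also records frequent tests, and we control its additional arcs by the order of testing.

In this section $K=\lceil N^{1/3}\rceil$. Let $\mathcal Z$ be the family of all relations
$$Z=\{(x,y)\in W^2:\alpha(x)\le\beta(y)\},\qquad \alpha,\beta:W\to\{0,\dots,N\}.$$
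Every $Z\in\mathcal Z$ has a weight $w(Z)$, initially 1. Put $\omega(t,x)=\sum_{Z\ni(t,x)}w(Z)$.

An object is *new*, *open* or *finished*, and initially all objects are new. The closures of finished objects are known. The open objects are divided into groups, which form a stack. Each group has a leader $t$ and a set $A_t$. To *open* an object $y$ means to push the group $\{y\}$, with leader $y$ and $A_y=\{y\}$.

**Algorithm 2.** Repeat the following steps until all objects are finished.

*Step 1.* If the stack is empty, open a new object. Let $t$ be the leader of the top group. Call $x\notin A_t$ *ready* if it is finished and $|C(x)\setminus A_t|\le K$.

*Step 2 (search).* Test the objects $x\notin A_t$ one at a time by evaluating $\pi(x,A_t)$, and stop at the first object $y$ with value 0. Test the ready objects first, in nondecreasing order of $\omega(t,x)$. The search is *regular* if it finds a ready object.

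*Step 3.* After a regular search, multiply every $w(Z)$ by
$$1+\frac{\sigma}{2N}-\frac{\chi}{2}. \tag{8}$$
Here $\sigma$ is the number of tested objects $x$ with $(t,x)\in Z$, and $\chi$ is 1 if $(t,y)\in Z$ and 0 otherwise.

*Step 4.* There are four cases.

- If $y$ is finished, add $C(y)$ to $A_t$.
- If $y$ is new, open it.
- If $y$ is open, merge its group with all groups above it. Keep the leader of the lowest of these groups and unite their sets.
- If no $y$ was found, remove the top group and declare its members finished, with closure $A_t$.

**Theorem 6.** For every two-valued system, Algorithm 2 finds all closures $C(t)$ with at most $\gamma\binom N3+O(N^{8/3})$ evaluations.

**Corollary 2.** $Q_2(N)=(2\sqrt3-3)\binom N3+O(N^{11/4})$.

*Remarks.*

1. The same asymptotics holds for finding all the sets $\{z:d(t,z)<u\}$ of an arbitrary system at one prescribed level $u$. Indeed, these sets are the closures obtained when values below $u$ are replaced by 0 and the others by 1.
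2. Step 4 follows the path-based search for strong components [10], and (8) is a multiplicative weight update in the manner of [11]. Since $\mathcal Z$ is exponentially large, Theorem 6 bounds evaluations only. We do not know whether the constant $\gamma$ can be attained in polynomial time.

## APPENDIX

**Proof of Theorem 1.** Let $p$ be large, and put $s=\lceil p^{1/2}\rceil$, $r=\lceil p^{3/4}\rceil$ and $\rho=p^{-1/3}$. Consider a correct deterministic algorithm that asks at most $q\le p^2$ questions. We answer them by a random procedure.

Mark each element of $P$ independently with probability $\rho$. Keep two sets, initially $A=\varnothing$ and $U=P$, and a list of rules, initially empty. A question $(H,x)$ is *large* if $|H\cap U|>s$ when it is asked. A large question is answered "yes", and $H\Rightarrow x$ is added to the list. Any other question is answered "yes" exactly when the list contains a rule $H'\Rightarrow x$ with $H'\subseteq H$.

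A question $(H,x)$ answered "no" is *live* as long as $A\subseteq H$. An element $x\in U$ is *free* if there is no live question $(H,x)$. After each answer, as long as at most $r$ elements are free, make the following *move*. Choose a free element $y$ uniformly at random and remove it from $U$. If $y$ is unmarked, add $A\Rightarrow y$ to the list and then add $y$ to $A$.

The experiment ends when the algorithm stops, when $|U|=2r$, or when fewer than $r/2$ elements are free.

No listed rule contradicts a negative answer $(H,x)$. For rules listed before that answer, this holds by construction. A later large premise has more than $s$ elements in $U$, so it is not contained in $H$. A later rule $A\Rightarrow x$ is added only when $x$ is free, so $A\not\subseteq H$. The answers are therefore those of a rule system, and at most $q$ questions are asked.

Let $E$ be the event that at most $2\rho p$ elements are marked and that every large question has a marked element in $H$. The marks of the elements still in $U$ are independent of the history. By the Chernoff bound and the union bound,
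$$1-\Pr E\le e^{-\rho p/3}+p^2(1-\rho)^s=o(1/p).$$
We show that on $E$ the experiment ends with $|U|=2r$.

Each answer and each move decreases the number of free elements by at most one. In particular, a series of consecutive moves starts with exactly $r$ free elements. Once the series has added $s+1$ elements to $A$, no question is live and all of $U$ is free. Thus a series has at most $s+1+2\rho p\le r/2$ moves, and at least $r/2$ elements always remain free.

Between series, the set $R$ of free elements has more than $s$ members. The rule system generated by the list is not exhaustive. Indeed, $A$ contains no marked element and hence no large premise, while the conclusions of all other listed rules lie in $A$. Now add the rules $A\Rightarrow y$ for $y\in R$ and the rules $A\cup R\Rightarrow x$ for $x\notin A\cup R$. They contradict no negative answer, and they make the system exhaustive. Both outcomes are thus possible, so the algorithm cannot stop.

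Let $L$ be the sum, over all moves, of the number of questions live just before the move. Each term is at least $|U|-r$. Hence on $E$
$$L\ge\sum_{j=2r+1}^p(j-r)=p^2/2-O(p^{7/4}).$$
A live question $(H,x)$ survives a move only if $y$ is marked or $y\in H$. Given the history, this has probability at most $\lambda=\rho+2s/r=O(p^{-1/4})$. Each question therefore contributes at most $1/(1-\lambda)$ to the expectation of $L$. Consequently $q\ge(1-\lambda)\,\mathbb EL\ge p^2/2-O(p^{7/4})$. ■

The next two proofs use the standard composition argument for decision trees.

**LEMMA 1.** Let $\pi$ depend on independently chosen rule systems on sets of sizes $p_1,\dots,p_m\ge1$. Suppose that each evaluation can be answered by at most one question to one of them. Suppose also that, whenever all the systems are exhaustive, replacing any one by a nonexhaustive system changes the required output. Then a deterministic algorithm needs at least $\sum_j q(p_j)$ evaluations in the worst case.

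*Proof of Lemma.* By the definition of $q(p_j)$, the first $q(p_j)-1$ questions to the $j$-th system can be answered so that both outcomes remain possible. At the next question to that system, fix an exhaustive system consistent with the previous answers and use it from then on.

If the algorithm stops after fewer than $\sum_jq(p_j)$ evaluations, some system still admits both outcomes. All the others can be completed to exhaustive systems. Hence the output is not determined. ■

**Proof of Theorem 2.** Suppose $H$ is enlarged. If its least element $t$ is unchanged, the conditions for the value $2t$ in (5) are preserved. If the least element decreases, the new value is at most $2t-1$. This proves (1).

Let $t<N$. Sets with least element below $t$ have $F<2t$. If $g_t$ is exhaustive, every proper subset of $W$ with least element $t$ has $F=2t$, so $v_t=2t$. Otherwise some proper subset $H$ of $P_t$ implies nothing in $g_t$, and $v_t=F(H\cup\{t\})=2t+1$. Lemma 1 and Theorem 1 give the bound
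$$\sum_{p=1}^{N-1}q(p)\ge\binom N3-O(N^{11/4}).\qquad ■$$

**Proof of Theorem 3.** Let $t\in V_j$. If all the systems $g_{t,i}$ are exhaustive, induction on $i$ shows that $C(t)\supseteq V_i$ for every $i<j$. If instead a proper subset $H$ of $V_i$ implies nothing in $g_{t,i}$, then $\{t\}\cup V_{<i}\cup H$ is closed, and $C(t)\not\supseteq V_i$. By Lemma 1,
$$Q_2(N)\ge\sum_i|V_{>i}|\,q(|V_i|).$$

Take $\theta=(\sqrt3-1)/2$. Let $|V_i|=\lfloor(1-\theta)\theta^{i-1}N\rfloor$ as long as this number is positive, and put the remaining objects in a last layer. Then $|V_{>i}|\ge\theta^iN$ for every layer except the last. Theorem 1 and (4) give
$$Q_2(N)\ge\frac{N^3}{2}\sum_{i\ge1}(1-\theta)^2\theta^{3i-2}-O(N^{11/4})=\frac\gamma6N^3-O(N^{11/4}).$$

For the second assertion take two layers, with $|V_1|=\lfloor2N/3\rfloor$. In addition to (6), put $\pi(x,H)=0$ when $x\in V_2$ and $H\supseteq V_1$. For $t\in V_2$ we now have $C(t)=W$ exactly when $g_{t,1}$ is exhaustive. Thus $V_2$ lies in one class if all the systems are exhaustive, and it is split if exactly one is not. Lemma 1 gives the bound $|V_2|\,q(|V_1|)\ge\frac2{27}N^3-O(N^{11/4})$. ■

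**Proof of Theorem 4.** Use (6) with two layers, where $|V_2|=n$ and $|V_1|\ge5n$. For each $t\in V_2$ choose, independently and uniformly, a sequence $y_1^t,\dots,y_n^t$ of distinct elements of $V_1$. Let $H\Rightarrow x$ hold in $g_{t,1}$ if $|H|>n$, or if $x=y_k^t$ and $H\supseteq\{y_1^t,\dots,y_{k-1}^t\}$ for some $k$. Then $H_t^*=\{t,y_1^t,\dots,y_n^t\}$. There are at least $(4n)^{n^2}$ choices of the sequences.

Fix a deterministic algorithm making at most $m$ evaluations. We encode every choice on which it succeeds. Follow its run, keeping a known prefix of each sequence, initially empty. An evaluation is *informative* if it amounts to a question $(H,y_k^t)$ to $g_{t,1}$ that has answer "yes", with $|H|\le n$ and $y_k^t$ outside the known prefix. That prefix is then extended to length $k$. All other answers follow from the known prefixes.

Suppose there are $j$ informative evaluations. Record their times, in at most $\binom mj$ ways. Record the lengths of the extensions, in at most $2^{n^2}$ ways, since they are positive and sum to at most $n^2$. The last term of each extension is named by its question. Each of the other $n^2-j$ terms has at most $n$ possible values: it lies in the set $H$ of the question that reveals it or, if it is never revealed, in the output $H_t^*\setminus\{t\}$.

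These data determine the run and the sequences. The number of successful choices is therefore at most
$$2^{n^2}\sum_j\binom mjn^{n^2-j}\le(2n)^{n^2}e^{m/n}.$$
For $m\le n^3/2$, the success probability is at most $2^{-n^2}e^{n^2/2}\le e^{-n^2/6}$. Averaging over the random choices of a randomized algorithm completes the proof. ■

**Proof of Theorem 5.** A *batch* is one passage through Steps 2–5. Each root has at most $N/b+1$ batches, so the algorithm terminates.

1\. *Correctness.* We show that the recorded values are correct and that
$$d(t,z)\le h_t\ \ (z\in A_t),\qquad d(t,z)\ge h_t\ \ (z\notin A_t). \tag{9}$$
The additions in Step 1 are correct by (2) and (9).

In a greedy step, (3) bounds $d(t,y)$ from above by the new level. If the level is unchanged, the lower bounds in (9) persist. If it rises to $F(A)$, they follow from the definition of $d$. This covers all steps over $W$.

Consider a step of an accepted trial that raises the level from a set $A$. Then $A\subseteq A'$, so every $x\notin A_t\cup S$ has $\pi(x,A)\ge\pi(x,A')\ge\ell$. The selected value is at most $\ell$ and therefore equals $F(A)$, as required.

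The object $y$ in Step 4 exists. This is clear if $|S|<b'$. Otherwise, steps over $W$ that selected only members of $S$ would repeat the trial, although Step 3 found a strictly better candidate at $A'$.

Finally, let $t$ be retired in favour of $t'$. Then $d(t,t')\le h_t$ and $d(t',t)\le h_t$. For $z\notin A_t$, (2) and (9) give $d(t,z)=\max(h_t,d(t',z))$.

2\. *The arcs of $G$.* The level $h$ in Step 1 never decreases, and a batch started at level $h$ creates arcs of length at least $h$. Hence the current graph $G(h)$ only grows. Moreover, the following holds at the start of every batch.

(∗) Every member of $A_x$ is reachable from $x$ in $G(h)$, except possibly the at most $b$ objects selected in the latest batch of $x$.

Order all arcs of the final graph by length, breaking ties by order of creation. Call an arc $t\to y$ *closing* if the preceding arcs contain a path from $y$ to $t$. The nonclosing arcs form an acyclic graph.

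At most $2N$ batches create closing arcs. To see this, assign to such a batch the strong component $X$ of its root $t$ in $G(h)$ at the start of the batch. Then $t=\min X$ and $X\subseteq A_t$, so the closing arc $t\to y$ has $y\notin X$. Any later batch of $t$ starts at a level $h'\ge d(t,y)$. By then all arcs preceding $t\to y$ have been created and lie in $G(h')$, so the component of $t$ contains $y$.

Thus no set $X$ is assigned twice. Since components only merge, fewer than $2N$ sets ever occur as components. This proves the claim, and it follows that there are at most $2bN$ closing arcs.

3\. *The number of failures.* At a failure, the object $y$ violates one of the three conditions in (7).

Suppose $|A_y\setminus A_t|>K$. By (∗), $A_t$ gains more than $K-b\ge b^2$ objects before the next batch of $t$, if there is one. There are at most $N(N/b^2+1)$ such failures.

Suppose $t\in A_y$. By (∗), either $t$ is reachable from $y$ in $G(h)$ or the arc $y\to t$ exists. In both cases $t\to y$ or its reverse is a closing arc. No arc is created twice, so there are at most $4bN$ such failures.

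Let $M$ be the number of failures with $\varphi(y)\ge\varphi(t)$. These are exactly the failures that change the ratings. Each increases $\sum_x\varphi(x)^2$ by at most 2. Number the objects by $\nu:W\to\{1,\dots,N\}$ so that $\nu$ decreases along nonclosing arcs. Each change adds $\nu(t)-\nu(y)$ to $\sum_x\nu(x)\varphi(x)$.

The $M$ arcs $t\to y$ involved are distinct, and at most $2N$ of them are closing. Among the others, each positive difference occurs at most $N$ times. For $M\ge2N$, the Cauchy–Schwarz inequality therefore gives
$$\frac{(M-2N)^2}{2N}-2N^2\le\sum_x\nu(x)\varphi(x)\le N^{3/2}\sqrt{2M}.$$
Hence $M=O(N^{5/3})$.

4\. *Accepted trials.* When a step of an accepted trial of $t$ selects $y$, charge the evaluation of each other candidate $x$ to the triple $\{t,x,y\}$. At most $N^2$ evaluations of accepted trials remain uncharged. A root charges a given triple at most once.

Suppose a triple is first charged by $t$, with $y$ selected. From then on $y\in A_t$, so the second condition in (7) prevents $y$ from charging it. The only possible further charge is by $x$.

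Call a maximal time interval on which $\varphi(t)<\varphi(x)$ a *period* of the ordered pair $(t,x)$. Each change of ratings starts at most $2N$ periods, so there are at most $2NM$ periods in all. At the first charge $\varphi(x)<\varphi(t)$. Hence the second charge lies in a period of $(t,x)$ that began after $y$ entered $A_t$.

Consider the first batch of $x$ in this period for which $t\in S$. At its start $y\in A_t$. Also $y\notin A_x$, since $y$ is still outside $A_x$ when the batch making the second charge starts. By (7), at most $K$ objects $y$ have both properties. Consequently at most $2NMK$ triples are charged twice.

5\. *Total.* Step 3 costs at most $N$ evaluations per batch. A failure, including its discarded trial, costs at most $2bN$ more. The total is at most
$$\binom N3+O\!\left(NMK+\frac{N^3}{b}+bN\Big(\frac{N^2}{b^2}+bN+M\Big)\right)=\binom N3+O(N^{26/9}).\qquad ■$$

For Theorem 6 we need the acyclic case of the bound on forks from [8, 9]. For completeness we include a proof, using the symmetrization idea of [9].

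**LEMMA 2.** An acyclic directed graph on $N$ vertices has at most $\gamma N^3/6$ forks.

*Proof of Lemma.* For nonnegative vertex weights $\mu$ with sum 1, put $\Lambda=\frac12\sum\mu_t\mu_x\mu_y$. The sum is over ordered triples such that $t\to x$, $t\to y$, and $x,y$ are equal or nonadjacent. For uniform weights, $N^3\Lambda$ is at least the number of forks.

Transfer weight between two nonadjacent vertices $x$ and $y$. The part of $\Lambda$ that is not affine in $(\mu_x,\mu_y)$ is a sum of terms $\frac12\mu_t(\varepsilon\mu_x+\varepsilon'\mu_y)^2$, with $t\ne x,y$ and $\varepsilon,\varepsilon'\in\{0,1\}$. Thus $\Lambda$ is convex along the transfer, and one of the two weights can be made zero without decreasing $\Lambda$.

We may therefore assume that the vertices of positive weight are pairwise adjacent. By acyclicity they can be numbered so that $\Lambda=\frac12\sum_{i<j}\mu_i^2\mu_j$. Put $\theta=1-\mu_1$. Induction on the number of these vertices and (4) give
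$$\Lambda\le\tfrac12\theta(1-\theta)^2+\tfrac\gamma6\theta^3\le\tfrac\gamma6.\qquad ■$$

**Proof of Theorem 6.**

1\. *Correctness.* If $A_t\subseteq C(t)$ and $\pi(y,A_t)=0$, then $C(y)\subseteq C(t)$. Step 4 therefore preserves three properties: the members of a group have the same closure, these closures do not increase towards the top of the stack, and $A_t$ lies between the group of $t$ and $C(t)$. If a search finds nothing, then $A_t$ is closed and equals $C(t)$.

At most $3N$ searches end by opening, merging or finishing. Every other nonregular search adds more than $K$ objects to $A_t$. Thus nonregular searches cost at most $3N^2+N^3/K$ evaluations. Each leader makes at most $N-1$ regular searches.

2\. *The weights.* Let $\tau(t,x)$ be the number of regular searches of $t$ that test $x$. Let $a(t,x)\in\{0,1\}$ be the number of them that find $x$. Write $\tau(Z)$ and $a(Z)$ for the sums of these quantities over a relation $Z$.

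In a regular search, every tested object $x$ has $\omega(t,x)\le\omega(t,y)$. Hence (8) changes the total weight by
$$\frac1{2N}\sum_{x\text{ tested}}\omega(t,x)-\frac12\,\omega(t,y)\le0.$$
Since $1+\xi\ge2^\xi$ for $0\le\xi\le1$, the factor (8) is at least $2^{\sigma/(2N)-\chi}$. Every final weight is at most $|\mathcal Z|\le(N+1)^{2N}$. Therefore
$$\tau(Z)\le2N\big(a(Z)+2N\log_2(N+1)\big)\qquad\text{for all }Z\in\mathcal Z. \tag{10}$$

3\. *The graph of tests.* Let $D$ have an arc $t\to x$ whenever $a(t,x)=1$ or $\tau(t,x)\ge N/K$. In either case $x$ was finished before $t$, so $D$ is acyclic.

In regular searches, at most $N^2$ tests concern the object found, and at most $N^3/K$ concern pairs $(t,x)$ that are not arcs of $D$. Consider any other test of $x$, made in a search of $t$ that finds $y$. Assign it to $(t,\{x,y\})$. Both $t\to x$ and $t\to y$ are arcs. The assignment is injective, because $t$ never tests $y$ again. By Lemma 2, at most $\gamma N^3/6$ of these tests have $x$ and $y$ nonadjacent.

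4\. *Adjacent pairs.* Fix $t$ and number its regular searches from 1. Let $\alpha(x)$ and $\beta(x)$ be the first and the last of them that test $x$. If there is none, put $\alpha(x)=N$ and $\beta(x)=0$. Let $Z_t\in\mathcal Z$ be the resulting relation. If $x$ and $y$ are tested in the same regular search of $t$, then both $(x,y)$ and $(y,x)$ belong to $Z_t$. It therefore suffices to count the arcs of $D$ that lie in $Z_t$.

Let $(x,y)\in Z_t$ and $a(x,y)=1$, so that $y\in C(x)$. The object $y$ is outside $A_t$ at search $\beta(y)$, and hence also at search $\alpha(x)$. At search $\alpha(x)$ the object $x$ is ready, so there are at most $K$ such $y$ for each $x$. Thus $a(Z_t)\le KN$. By (10), the number of arcs of $D$ in $Z_t$ is at most
$$a(Z_t)+\frac KN\,\tau(Z_t)=O(K^2N).$$

Summing over $t$ and adding the other contributions, we bound the number of evaluations by
$$\frac\gamma6N^3+O\!\left(\frac{N^3}K+K^2N^2\right)=\gamma\binom N3+O(N^{8/3}).\qquad ■$$

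Corollary 1 follows from Theorems 2 and 5, and Corollary 2 from Theorems 3 and 6.

## LITERATURE CITED

1. J. E. Mullat, "Extremal subsystems of monotonic systems. I," *Autom. Remote Control*, 37, No. 5, 758–766 (1976).
2. Yu. M. Zaks and I. B. Muchnik, "Incomplete classifications of a finite set of objects using monotone systems," *Autom. Remote Control*, 50, No. 4, 553–560 (1989).
3. Y. Kempner, B. Mirkin, and I. Muchnik, "Monotone linkage clustering and quasi-concave set functions," *Appl. Math. Lett.*, 10, No. 4, 19–24 (1997).
4. P. Vepakomma, Y. Kempner, and R. Raskar, "Parallel quasi-concave set optimization: A new frontier that scales without needing submodularity," arXiv:2108.08758 (2021).
5. X. Allamigeon, "On the complexity of strongly connected components in directed hypergraphs," *Algorithmica*, 69, 335–369 (2014), arXiv:1112.1444.
6. Kan Shota and Kazuya Haraguchi, "Fast enumeration of minimal removable sets in monotone systems with application to core collapse analysis," arXiv:2606.26639 (2026).
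7. A. B. J. Novikoff, "On convergence proofs on perceptrons," *Proc. Symp. Mathematical Theory of Automata*, 12, 615–622 (1962).
8. V. Falgas-Ravry and E. R. Vaughan, "Turán H-densities for 3-graphs," *Electron. J. Combin.*, 19, No. 3 (2012), arXiv:1201.4326.
9. H. Huang, "On the maximum induced density of directed stars and related problems," *SIAM J. Discrete Math.*, 28, No. 1, 92–98 (2014), arXiv:1303.3101.
10. H. N. Gabow, "Path-based depth-first search for strong and biconnected components," *Inform. Process. Lett.*, 74, 107–114 (2000).
11. N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inform. Comput.*, 108, No. 2, 212–261 (1994).
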